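# When Is Semi-gradient TD Learning Bayesian? An Exact Criterion on the NTK

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimistic exploration in reinforcement learning (RL) is often justified by reading a trained value network as a Bayesian posterior. For wide networks, neural tangent kernel (NTK) theory supports this reading in regression. For semi-gradient temporal difference (TD) learning, the usual Gaussian process interpretation is known to fail. We ask whether any prior over environments makes the regularized TD solution the posterior mean of the value function on every dataset. On finite state spaces, allowing arbitrary priors and arbitrary joint laws of a finitely valued reward and the next state, we give a complete answer. Such a prior exists if and only if the leave-one-out weights of the NTK are positive and sum to less than the discount factor. The prior on positive transition matrices is then forced to be a Dirichlet law reweighted by $\det(I-\gamma P)$. Under every such prior, we obtain an exact formula for the posterior variance. On trajectory data, it turns the confidence width recently derived for semi-gradient TD into a credible bound, with a multiplier that grows with neither the number of states nor the number of samples.

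## 1 INTRODUCTION

An agent that explores optimistically needs to know how far its value estimate may be from the truth. A Bayesian interpretation of the estimate supplies this information. In regression, a wide network regularized towards its initialization converges, on average, to the posterior mean of a Gaussian process (GP) whose kernel is the NTK [He et al., 2020].

Wu et al. [2026] extend NTK theory to regularized semi-gradient TD and argue that no choice of network prior recovers the GP posterior in that setting. They derive an upper confidence bound (UCB) directly instead, with a width $u(x)$ that comes with no posterior meaning. However, their comparison treats the next states as fixed inputs, whereas a Bayesian agent would also learn from them. This suggests a broader question. For which networks is there some prior over environments whose posterior mean value is the TD solution, whatever the data?

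The answer depends only on the NTK Gram matrix $\Theta$ and the discount factor $\gamma$. For $y\ne x$, let $\omega_{xy}=-(\Theta^{-1})_{xy}/(\Theta^{-1})_{xx}$ be the weight of state $y$ when kernel interpolation predicts state $x$ from all the other states. Consider the condition

$$\omega_{xy}>0\ \text{ for all } y\neq x,\qquad \sum_{y\ne x}\omega_{xy}<\gamma\ \text{ for all } x. \tag{1}$$

We obtain three results. First, a prior exists exactly when Condition 1 holds. Second, we classify these priors on environments with positive probabilities, and find that they all give the transition matrix the same law. Third, under each of them and on trajectory data, the posterior of the value at $x$ satisfies Hoeffding's bound for about $\beta/u(x)^2$ independent returns, where $\beta$ is the regularization factor. Constructing one prior is short. The main work is in ruling out all others.

Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 constructs a prior, and Section 5 proves the classification and the criterion. Section 6 studies the posterior variance and the UCB. Section 7 gives examples, and Section 8 discusses limitations.

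## 2 RELATED WORK

This section reviews Bayesian readings of TD learning and the sources of our tools.

GP temporal difference learning [Engel et al., 2003] conditions on the observed transitions, and its posterior mean differs from the semi-gradient solution [Wu et al., 2026]. Fellows et al. [2021] recover regularized least-squares TD as the fixed point of a Bayesian regression onto bootstrapped targets. Their posterior is over Bellman operators, and the fixed point is not identified with the posterior mean of the true value.

Tabular TD computes the value of an estimated model [Boyan, 2002], and several regularizers of that model act as Dirichlet pseudo-counts [Rathnam et al., 2021]. Values are nonlinear in the model, so the value of the mean model generally differs from the mean value. Mannor et al. [2007] approximate the resulting bias and the variance to second order. For acyclic environments with independent rows the two agree, and uncertainty Bellman equations bound [O'Donoghue et al., 2018] or give [Luis et al., 2023] the posterior variance. We assume neither acyclicity nor independence.

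Our construction uses the fact that weighting by a determinant removes the bias of matrix inversion, which we take from Dereziński and Mahoney [2019]. Sabot [2006] relates the same determinant to spanning trees in Dirichlet environments. The closest precedent for our converse is the characterization of conjugate priors by linear posterior means [Diaconis and Ylvisaker, 1979]. Moment matching priors [Ghosh and Liu, 2011] are an asymptotic counterpart. In the conjugate characterization, the posterior mean of the entire parameter is prescribed. We prescribe only $S$ values in a model with at least $S^2$ parameters, and recover the missing constraints from Lie brackets.

## 3 PRELIMINARIES

This section introduces the TD solution, the Bayesian model, and the one geometric theorem that we need.

### 3.1 SEMI-GRADIENT TD

The state space $\mathcal X$ has $S\ge3$ elements, and $\Theta$ is positive definite. Fix $\beta>0$ and $\gamma\in(0,1)$, and let $H=1/(1-\gamma)$. A dataset $D=(X,r,X')$ is a finite, possibly empty, list of transitions $(x_i,r_i,x_i')$. Let $W_\beta=\Theta(X,X)-\gamma\Theta(X',X)+\beta I$.

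**Theorem 3.1** [Wu et al., 2026, Theorem 6.2]**.** *For sufficiently large $\beta$, an infinitely wide network trained by regularized semi-gradient TD has, at convergence, the mean $\hat v(x)=\Theta(x,X)W_\beta^{-1}r$ over initializations.*

The width of the UCB of Wu et al. [2026] is given by
$$u(x)^2=\Theta(x,x)-\Theta(x,X)W_\beta^{-1}\big(\Theta(X,x)-\gamma\Theta(X',x)\big).$$

Let $N_{xy}$ count the transitions from $x$ to $y$, let $n_x=\sum_yN_{xy}$, and let $R_x=\sum_{i:x_i=x}r_i$. Define
$$Q=\beta\Theta^{-1},\qquad Z=Q+\operatorname{diag}(n)-\gamma N.$$
If $\Phi,\Phi'$ are the one-hot encodings of $X,X'$, then $W_\beta=(\Phi-\gamma\Phi')\Theta\Phi^T+\beta I$ and $Z=Q+\Phi^T(\Phi-\gamma\Phi')$. The push-through and Woodbury identities give
$$\hat v=Z^{-1}R,\qquad u(x)^2=\beta\,(Z^{-1})_{xx}. \tag{2}$$
We study the equilibrium equation $Z\hat v=R$ for arbitrary $\beta>0$.

Define pseudo-counts, which may be negative, by
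$$\alpha_x=H\,(Q\mathbf 1)_x,\qquad \alpha_{xy}=\frac{\alpha_x1[x=y]-Q_{xy}}{\gamma}.$$
Then $\sum_y\alpha_{xy}=\alpha_x$. For $y\neq x$, we have $\alpha_{xy}>0$ exactly when $\omega_{xy}>0$. We have $\alpha_{xx}>0$ exactly when $-\sum_{y\ne x}Q_{xy}<\gamma Q_{xx}$. Thus, **Condition 1 says that every $\alpha_{xy}$ is positive.** In that case, setting $a_x=\alpha_x+n_x$ and $\hat P_{xy}=(\alpha_{xy}+N_{xy})/a_x$ gives a stochastic matrix $\hat P$ with
$$Z=\operatorname{diag}(a)(I-\gamma\hat P). \tag{3}$$
In particular, $Z^{-1}$ then exists and is entrywise nonnegative.

### 3.2 BAYESIAN ENVIRONMENTS

Let $\mathcal R\subset[-1,1]$ be any finite set of rewards containing a positive and a negative number. Fix a strictly positive distribution $q$ on $\mathcal R$ with mean zero.

An environment $\mu$ assigns to each state $x$ a distribution $\mu_x(r,y)$ over the reward and the next state. Let $\bar\Omega$ be the set of all environments, and let $\Omega$ be the subset on which every $\mu_x(r,y)$ is positive. An environment has a transition matrix $P$, a mean reward vector $\rho$, and a value function $v=G\rho$, where $G=(I-\gamma P)^{-1}$. Its TD error and the variance of that error are
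$$\delta_x(r,y)=r+\gamma v_y-v_x,\qquad s_x=\sum_{r,y}\mu_x(r,y)\delta_x(r,y)^2.$$

The likelihood of a dataset is $L_D=\prod_i\mu_{x_i}(r_i,x_i')$. Posterior expectation and variance are denoted by $\mathbb E_D$ and $\mathbb V_D$.

**Definition 3.1.** *A probability measure $\Pi$ on $\bar\Omega$ is a TD prior if every dataset with rewards in $\mathcal R$ satisfies $\int L_D\,d\Pi>0$ and $Z\,\mathbb E_D[v]=R$.*

The first requirement ensures that the posterior is always defined. We do not assume that $\Pi$ has a density or any independence structure.

### 3.3 LIE ALGEBRAS OF VECTOR FIELDS

For a Lie algebra $\mathfrak g$ of vector fields, let $\mathfrak g(\xi)$ be the space of their values at the point $\xi$.

**Theorem 3.2** [Nagano, 1966]**.** *Let $\mathfrak g$ be a Lie algebra of real-analytic vector fields on a real-analytic manifold. The manifold is partitioned into connected immersed submanifolds, called leaves, whose tangent space at each point $\xi$ is $\mathfrak g(\xi)$.*

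We use the following consequence. Suppose that a smooth complete vector field takes values in $\mathfrak g(\xi)$ at every $\xi$. It restricts to a smooth field on each leaf, so the set of times that an integral curve spends in a given leaf is open. Each integral curve therefore stays in one leaf. The flow is then a diffeomorphism of every leaf, and its differential carries the spaces $\mathfrak g(\xi)$ onto one another.

## 4 A PRIOR FOR SEMI-GRADIENT TD

In this section, we show that the obstruction found by Wu et al. [2026] comes from the GP likelihood. We then construct a prior under Condition 1.

### 4.1 NEXT STATES AS INPUTS

**Theorem 4.1.** *Under the model $r=v(X)-\gamma v(X')+\epsilon$ with $\epsilon\sim\mathcal N(0,\beta I)$, no prior on $v$, Gaussian or not, satisfies $Z\,\mathbb E_D[v]=R$ on all datasets.*

*Proof.* For $x\ne y$, take the transitions $x\to x$, $y\to y$ and $x\to y$ with rewards $t(-1,\gamma,1-\gamma)$. The posterior depends on the rewards only through $\sum_ir_i(e_{x_i}-\gamma e_{x_i'})$, which is zero for every $t$. However, $R=t\gamma(e_y-e_x)$ varies with $t$, while $Z$ does not. □

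### 4.2 NEXT STATES AS OBSERVATIONS

On the compact set of stochastic matrices, $\det(I-\gamma P)$ lies between two positive constants.

**Theorem 4.2.** *Under Condition 1, the following is a TD prior:*
$$\Pi_\Theta(d\mu)\ \propto\ \det(I-\gamma P)\prod_{x,r,y}\mu_x(r,y)^{\alpha_{xy}q(r)-1}\,d\mu. \tag{4}$$

*Proof.* The posterior is a product of Dirichlet laws reweighted by the determinant. Let $\mathbb E^0$ denote expectation under the unweighted product. Then $\mathbb E^0[P]=\hat P$, and $\mathbb E^0[\rho_x]=R_x/a_x$ because $q$ has mean zero.

By Cramer's rule, $\det(I-\gamma P)\,v_x$ is the determinant of $I-\gamma P$ with column $x$ replaced by $\rho$. Both matrices have independent rows under $\mathbb E^0$, so expectation commutes with both determinants. Hence,
$$\mathbb E_D[v]=\frac{\mathbb E^0[\det(I-\gamma P)\,v]}{\mathbb E^0[\det(I-\gamma P)]}=(I-\gamma\hat P)^{-1}\operatorname{diag}(a)^{-1}R=Z^{-1}R.\qquad\square$$

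With Gaussian reward noise, the same construction gives $u$ an exact meaning.

**Theorem 4.3.** *Assume Condition 1. Let $P$ have density proportional to $\det(I-\gamma P)\prod_{x,y}P_{xy}^{\alpha_{xy}-1}$, and independently let $\rho\sim\mathcal N(0,\operatorname{diag}(\beta/\alpha_x))$. Suppose that a transition from $x$ draws $x'\sim P_x$ and $r\sim\mathcal N(\rho_x,\beta)$ independently. Then, on every dataset,*
$$\mathbb E_D[v]=\hat v,\qquad \operatorname{Cov}_D(v_x,\rho_x)=u(x)^2.$$

*Proof.* Under the posterior, $\rho$ is independent of $P$ and has independent coordinates $\mathcal N(R_x/a_x,\beta/a_x)$. The previous argument, applied to cofactors, gives $\mathbb E_D[G]=(I-\gamma\hat P)^{-1}$. Since $v=G\rho$, Equation 3 yields $\mathbb E_D[v]=Z^{-1}R$ and $\operatorname{Cov}_D(v,\rho)=\beta Z^{-1}$. □

The matrix $\beta Z^{-1}$ behind $u$ is therefore a posterior cross-covariance between values and rewards, which explains why it need not be symmetric.

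## 5 CHARACTERIZATION OF TD PRIORS

In this section, we show that the determinant in Equation 4 is unavoidable and that Condition 1 is necessary. Four lemmas lead to Theorems 5.1 and 5.2.

Let $V_x$ be the vector field on $\bar\Omega$ that tilts $\mu_x$ by its own TD error,
$$V_x\,\mu_x(r,y)=\mu_x(r,y)\,\delta_x(r,y),$$
and leaves $\mu_z$ fixed for $z\ne x$. It preserves normalization because $\delta_x$ has mean zero under $\mu_x$.

**Lemma 5.1** (Derivatives Along the Tilt)**.** *$V_xL_D=(R-Zv+Qv)_x\,L_D$ and $V_xv=s_x\,Ge_x$.*

*Proof.* The product rule gives $V_xL_D=L_D\sum_{i:x_i=x}\delta_x(r_i,x_i')$, which is the first claim. Differentiating the Bellman equations $v_z=\sum_{r,y}\mu_z(r,y)(r+\gamma v_y)$ gives $(I-\gamma P)V_xv=s_xe_x$. □

**Lemma 5.2** (Integration by Parts)**.** *Let $\Pi$ be a TD prior. For every dataset $D$ and every $f$ that is smooth near $\bar\Omega$,*
$$\mathbb E_D[V_xf]=\mathbb E_D[(Zv-R)_x\,f]. \tag{5}$$

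*Proof.* Every monomial $f$ in the entries of $\mu$ is the likelihood of some dataset $D'$. Let $Z^+,R^+$ belong to the concatenation of $D$ and $D'$. By Lemma 5.1,
$$V_xf-(Zv-R)_xf=(R^+-Z^+v)_xL_{D'}.$$
The right side has mean zero under $\mathbb E_D$, by Definition 3.1 applied to the concatenation. Equation 5 thus holds for polynomials, which are dense in the $C^1$ norm. □

We now choose coordinates on $\Omega$. Let $\mathcal E=\mathbb R^S/\mathbb R\mathbf 1$. Among functions on $\mathcal R\times\mathcal X$, fix a linear complement $\mathcal C$ of those of the form $\eta r+\ell_y$. Every $\mu\in\Omega$ has a unique representation
$$\mu_x(r,y)\propto\exp\big(c_x(r,y)+\eta_xr+\ell_{xy}\big),\qquad c_x\in\mathcal C,\ \eta_x\in\mathbb R,\ \ell_x\in\mathcal E.$$
In these coordinates, $V_x\eta_x=1$ and $V_x\ell_x=\gamma v$, and all other components of $V_x$ vanish. Without assuming Condition 1, define the positive smooth function
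$$\pi=\det(I-\gamma P)\prod_{x,r,y}\mu_x(r,y)^{\alpha_{xy}q(r)}.$$

**Lemma 5.3** (Reference Density)**.** *In the coordinates $(c,\eta,\ell)$, $\operatorname{div}(\pi V_x)=-(Qv)_x\,\pi$.*

*Proof.* See Appendix A.1. □

Equation 5 constrains a prior in only $S$ directions. The next lemma shows that their brackets supply $S^2$ directions. It holds at every point, which is needed to exclude priors concentrated on lower-dimensional sets. Since $s_x>0$ on $\Omega$, we can define the analytic fields
$$Y_w=\sum_x\frac{((I-\gamma P)w)_x}{s_x}\,V_x,\qquad w\in\mathbb R^S.$$

**Lemma 5.4** (Bracket Generation)**.** *At every point of $\Omega$, the Lie algebra $\mathfrak h$ generated by the $Y_w$ spans exactly the $(\eta,\ell)$ directions.*

*Proof.* See Appendix A.2. □

**Theorem 5.1.** *The restriction of a TD prior to $\Omega$ has the form*
$$\pi(c,\eta,\ell)\ m(dc)\,d\eta\,d\ell \tag{6}$$
*for a nonzero Radon measure $m$ on $\mathcal C^S$. Conversely, every probability measure of this form is a TD prior.*

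*Proof.* Let $\Pi$ be a TD prior. The likelihood of a dataset containing every triple $(x,r,y)$ vanishes outside $\Omega$, so $\Pi(\Omega)>0$. Write $\Pi|_\Omega=\pi h$, and regard the Radon measure $h$ as a distribution.

For the empty dataset, Lemma 5.2 says that $\operatorname{div}(\pi hV_x)=-(Qv)_x\pi h$. Together with Lemma 5.3, this gives $V_xh=0$. Hence, every $Y_w$, and therefore every element of $\mathfrak h$, annihilates $h$. By Lemma 5.4, the coordinate derivatives in $\eta$ and $\ell$ are locally smooth combinations of elements of $\mathfrak h$. They also annihilate $h$, so $h=m(dc)\,d\eta\,d\ell$.

For the converse, let $\chi$ be a smooth compactly supported function equal to one near the origin. Multiply the identity of Lemma 5.3 by $L_D\,\chi((\eta,\ell)/t)$, integrate by parts in $(\eta,\ell)$, and integrate against $m$. The coefficients of $V_x$ are bounded because $\|v\|_\infty\le H$, so the derivative of the cutoff contributes $\mathcal O(1/t)$. Letting $t\to\infty$ gives $\int(V_xL_D-(Qv)_xL_D)\,d\Pi=0$. By Lemma 5.1, this is $Z\,\mathbb E_D[v]=R$. □

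**Theorem 5.2.** *A TD prior exists if and only if Condition 1 holds. Under any TD prior, conditionally on $\Omega$, the matrix $P$ is independent of the conditional reward laws $\mu_x(\cdot\mid y)$ and has density proportional to*
$$\det(I-\gamma P)\prod_{x,y}P_{xy}^{\alpha_{xy}-1}. \tag{7}$$

*Proof.* Sufficiency is Theorem 4.2. For the remaining claims, factor
$$\pi=\Big[\det(I-\gamma P)\prod_{x,y}P_{xy}^{\alpha_{xy}}\Big]\prod_{x,r,y}\mu_x(r\mid y)^{\alpha_{xy}q(r)}.$$
The conditional reward laws depend only on $(c,\eta)$. For fixed $(c,\eta)$, the vector $\log P_x$ is a translate of $\ell_x$ in $\mathcal E$, so $d\ell$ is a constant multiple of $dP/\prod_{x,y}P_{xy}$.

Equation 6 is therefore the product of a nonzero measure in $(c,\eta)$ and the measure with the density in Equation 7. Since the prior is finite, this density must be integrable. The determinant is bounded below, so every $\alpha_{xy}$ must be positive. □

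In particular, a prior with independent Dirichlet rows is never a TD prior. The criterion depends on neither $\beta$ nor the reward set.

## 6 POSTERIOR VARIANCE AND THE UCB

In this section, we show that matching the posterior mean already constrains the posterior spread. Throughout, $\Pi$ is an arbitrary TD prior, so Condition 1 and Equation 3 hold. Fix a state $x$, and let
$$\Delta=v_x-\hat v_x,\qquad \tau=\sum_y(Z^{-1})_{xy}\,G_{xy}\,s_y\ \ge0.$$

**Theorem 6.1.** *For every dataset and every smooth $g$, $\mathbb E_D[\Delta\,g(\Delta)]=\mathbb E_D[\tau\,g'(\Delta)]$. In particular,*
$$\mathbb V_D[v_x]=\sum_y(Z^{-1})_{xy}\,\mathbb E_D[G_{xy}s_y]. \tag{8}$$

*Proof.* Lemmas 5.1 and 5.2 give $\mathbb E_D[(Z(v-\hat v))_y\,g(\Delta)]=\mathbb E_D[s_yG_{xy}\,g'(\Delta)]$. Multiply by $(Z^{-1})_{xy}$ and sum over $y$. □

Call a dataset *trajectory data* if it consists of closed trajectories and at most one open trajectory. A single continuing run is an example. Set $\kappa=1$ if there is no open trajectory. Otherwise, let $x_*$ be its final state, and set
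$$\kappa=1+\gamma\,u(x_*)^2/\beta\ \le\ 1+\gamma H/a_{x_*}.$$

**Lemma 6.1** (Maximum Principle)**.** *On trajectory data, $(Z^{-1})_{xy}\le\kappa\,(Z^{-1})_{xx}$ for all $x,y$.*

*Proof.* See Appendix A.3. □

**Theorem 6.2.** *On trajectory data,*
$$\frac{u(x)^2}{\beta}\,\mathbb E_D[s_x]\ \le\ \mathbb V_D[v_x]\ \le\ \frac{\kappa\,u(x)^2}{\beta}\,\mathbb E_D[(Gs)_x]\ \le\ \frac{\kappa H^2u(x)^2}{\beta}. \tag{9}$$
*Moreover, for $0<p<1$, with posterior probability at least $1-p$,*
$$|v_x-\hat v_x|\le H\,u(x)\sqrt{\frac{2\kappa}{\beta}\ln\frac2p}. \tag{10}$$

*Proof.* Keeping only the term $y=x$ and using $G_{xx}\ge1$ gives $\tau\ge u(x)^2s_x/\beta$. Lemma 6.1 gives $\tau\le\kappa u(x)^2(Gs)_x/\beta$. By convexity,
$$(r+\gamma v_y)^2=\big((1-\gamma)Hr+\gamma v_y\big)^2\le H+\gamma v_y^2.$$
Thus, $s\le H\mathbf 1-(I-\gamma P)v^2$, where the square and the inequality are entrywise. Applying $G$ gives $(Gs)_x\le H^2$. Equation 9 now follows from Equation 8.

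We have also shown that $\tau\le\bar\tau=\kappa H^2u(x)^2/\beta$. The rest is a standard argument for such identities [Nourdin and Viens, 2009]. By Theorem 6.1, $\psi(t)=\mathbb E_D[e^{t\Delta}]$ satisfies
$$|\psi'(t)|=|t|\,\mathbb E_D[\tau e^{t\Delta}]\le|t|\,\bar\tau\,\psi(t).$$
Hence $\psi(t)\le e^{\bar\tau t^2/2}$, and Chernoff's bound gives Equation 10. □

Equation 10 coincides with Hoeffding's bound for the average of $\beta/(\kappa u(x)^2)$ independent returns in $[-H,H]$. In comparison, Theorem 5.1 of Wu et al. [2026] assumes that $\beta$ is large relative to the dataset, and its multiplier grows as the square root of the sample size at fixed $\beta$. That guarantee is frequentist, so neither bound implies the other.

## 7 EXAMPLES

This section applies the criterion to concrete networks and examines the sharpness of Theorem 6.2.

**One-hot inputs.** Consider a fully connected network of any depth with i.i.d. first-layer weights. By symmetry, its NTK on one-hot inputs is $\Theta=k_1I+k_0\mathbf 1\mathbf 1^T$, so $\omega_{xy}=k_0/(k_1+(S-1)k_0)$. A TD prior exists exactly when
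$$k_0>0\qquad\text{and}\qquad H>1+(S-1)\,k_0/k_1.$$
For $k_0>0$, the same network is thus Bayesian above a critical horizon and has no TD prior at or below it.

**Similar states.** For $x\ne y$, the identity $\Theta^{-1}\Theta=I$ gives $\Theta_{xy}=\sum_{z\ne x}\omega_{xz}\Theta_{zy}$. Under Condition 1, the entry of largest modulus in each column is therefore on the diagonal, and $|\Theta_{xy}|<\gamma\min(\Theta_{xx},\Theta_{yy})$. A single pair of states with NTK correlation at least $\gamma$ rules out every prior. For a continuous NTK, this happens on any sufficiently fine grid, which extends the negative conclusion of Wu et al. [2026] from GPs to arbitrary priors.

**Seeding the replay buffer.** Sections 4.2 and 5 do not use the symmetry of $Q$. Adding fixed synthetic transitions with zero reward and counts $N^0$ replaces $\alpha_{xy}$ by $\alpha_{xy}+N^0_{xy}$. For every positive definite NTK, the seeded algorithm therefore has a TD prior exactly when $N^0_{xy}>-\alpha_{xy}$ for all $x,y$.

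**Sharpness.** Let $\pm1\in\mathcal R$ and use $\Pi_\Theta$. Take a closed trajectory that moves from $x$ to $y$, stays at $y$ for $L$ steps, and returns, always with reward $+1$. Take another through a third state with reward $-1$, and repeat both $L$ times. As $L\to\infty$, these three rows of the posterior concentrate on their empirical frequencies, and $\mathbb E_D[s_x]\to H^2$. The ratio of the two ends of Equation 9 tends to one.

**Off-policy data.** Let $D$ consist of $M$ copies of one transition $x\to y$ with $y\neq x$, and use $\Pi_\Theta$. Then $u(x)^2\le\beta H/M$, whereas Equation 8 gives
$$\mathbb V_D[v_x]\ge\gamma^2\hat P_{xy}\,\mathbb E_D[P_{xy}s_y]/\alpha_y.$$
This stays bounded away from zero. Indeed, the determinant lies between positive constants, and $s_y$ is at least the mean conditional variance of the reward given the next state, which is a positive function of $\mu_y$ alone. The trajectory assumption therefore cannot be dropped.

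## 8 CONCLUSION

We have determined which NTKs make regularized semi-gradient TD a posterior mean. The network must generalize positively between every pair of states, with total weight below the discount factor. When it does, its kernel fixes the prior on transitions, and on trajectory data the width $u$ controls the posterior variance and tails.

The analysis has several limitations. It treats policy evaluation on a finite space with at least three states, and the converse assumes a finite reward set. It concerns the TD equilibrium and does not establish that training converges to it. It also excludes priors that declare some datasets impossible, such as those encoding a known transition graph. Extending the criterion to such graphs and to continuous state spaces remains open.

## A PROOFS OF THE REMAINING LEMMAS

### A.1 PROOF OF LEMMA 5.3

Since $q$ has mean zero,
$$V_x\log\prod_{z,r,y}\mu_z(r,y)^{\alpha_{zy}q(r)}=\sum_y\alpha_{xy}(\gamma v_y-v_x)=-(Qv)_x.$$
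Differentiating the Bellman equation in $\ell_{xy}$ gives
$$(I-\gamma P)\frac{\partial v}{\partial\ell_{xy}}=e_x\sum_r\mu_x(r,y)\delta_x(r,y)=e_x\,V_xP_{xy}.$$
The matrix $\partial v/\partial\ell_x$ annihilates $\mathbf 1$, so its trace equals the trace of the map it induces on $\mathcal E$. By Jacobi's formula,
$$\operatorname{div}V_x=\gamma\sum_yG_{yx}\,V_xP_{xy}=-V_x\log\det(I-\gamma P).$$
Therefore, $\operatorname{div}V_x+V_x\log\pi=-(Qv)_x$. □

### A.2 PROOF OF LEMMA 5.4

Every field in $\mathfrak h$ preserves $c$, so we must show that $\dim\mathfrak h(\mu)=S^2$ everywhere.

**Step 1: Reduction to $v=0$.** Let $\mathcal B$ be the set on which the dimension is smaller. It is closed in $\Omega$. Each $V_x$ is bounded in the coordinates $(c,\eta,\ell)$, hence complete, and lies pointwise in the span of the $Y_w$. By Section 3.3, its flow preserves $\mathcal B$.

The function $\Lambda=\sum_{x,r,y}q(r)\log\mu_x(r,y)$ has compact superlevel sets in $\Omega$. If $\mathcal B$ is nonempty, then $\Lambda$ attains a maximum on it. At that point,
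$$0=V_x\Lambda=\gamma\sum_yv_y-Sv_x\quad\text{for all }x,$$
which forces $v=0$. It thus suffices to prove the claim where $v=0$.

**Step 2: The first brackets.** Fix $c$, and write $p=\operatorname{softmax}(\ell_x)$ for the row under consideration. The condition $v=0$ is equivalent to $\rho=0$. In row $x$, it reads
$$\sum_{r,y}p_y\,r\,e^{c_x(r,y)+\eta_xr}=0.$$
For every $p$ in the closed simplex, the left side has a positive derivative in $\eta_x$ and takes both signs. By the implicit function theorem, the slice $\{v=0\}$ at this $c$ is an analytic graph over $\ell\in\mathcal E^S$. On it, $s_x$ and $P_x$ are smooth functions of $p$ up to the boundary of the simplex. Moreover, $s_x>0$ throughout, and $P_x=e_j$ when $p=e_j$.

We write elements of $\mathcal E^S$ as matrices, modulo adding a constant to each row. Lemma 5.1 gives $Y_wv=w$. Hence, the $Y_w$ supply $S$ directions transverse to the slice, and their brackets are tangent to it. Differentiating $Y_w\ell_x=\gamma s_x^{-1}((I-\gamma P)w)_x\,v$ at $v=0$ gives
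$$[Y_w,Y_{w'}]\,\ell=\gamma\operatorname{diag}(s)^{-1}(I-\gamma P)(w'w^T-ww'^T).$$
It remains to show that the fields
$$F_A=\operatorname{diag}(s)^{-1}(I-\gamma P)A,\qquad A^T=-A,$$
generate a Lie algebra $\mathfrak g$ that spans $\mathcal E^S$ at every point.

**Step 3: A change of coordinates.** Fix a state $k$, and let $\sigma_x$ be the value of $s_x$ at $p=e_k$. For $l\in\mathcal E$, define
$$\vartheta_x(l)=\int_0^\infty\Big(1-\frac{s_x(l+te_k)}{\sigma_x}\Big)dt,\qquad \Psi_x(l)=l+\vartheta_x(l)\,e_k.$$
Below, $K$ denotes constants that may depend on $c$. Smoothness on the closed simplex gives $|s_x-\sigma_x|\le K(1-p_k)$ and $|\partial s_x/\partial l_i|\le Kp_i$. The integrand and its derivatives decay exponentially in $t$, locally uniformly in $l$. So $\vartheta_x$ is smooth, $\partial_k\vartheta_x=s_x/\sigma_x-1$, and for $i\ne k$,
$$|\partial_i\vartheta_x|\le K\int_0^\infty\frac{p_i\,dt}{1-p_k+p_ke^t}=K\,\frac{p_i}{1-p_k}\ln\frac1{p_k}. \tag{11}$$

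The map $\Psi_x$ sends each line parallel to $e_k$ to itself with derivative $s_x/\sigma_x\in[1/K,K]$. It is therefore a diffeomorphism. We pass to the coordinates $\tilde\ell_x=\sigma_x\Psi_x(\ell_x)$, in which tangent vectors in row $x$ transform as
$$\frac{e_k}{s_x}\mapsto e_k,\qquad \frac{e_i}{s_x}\mapsto\frac{\sigma_x}{s_x}\big(e_i+\partial_i\vartheta_x\,e_k\big)\quad(i\ne k). \tag{12}$$

Let $d(l)=l_k-\ln\sum_{y\ne k}e^{l_y}$ be the logit of $p_k$. Then $d\circ\Psi_x=d+\vartheta_x$, and $\vartheta_x$ is bounded on $\{d=0\}$. By the derivative bounds along $e_k$, we have $d\to\pm\infty$ exactly when $d\circ\Psi_x\to\pm\infty$, and $|d|\le K(1+|d\circ\Psi_x|)$. In addition, $\Psi_x$ preserves $l_i-l_j$ for $i,j\ne k$. For $j\ne k$, this gives two facts about rays in the new coordinates as $t\to\infty$.

- **(a)** In direction $e_k$ or $e_k-2e_j$, we have $p\to e_k$. Hence $s_x\to\sigma_x$, and $\partial_i\vartheta_x\to0$ for all $i\neq k$ by Equation 11.
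- **(b)** In direction $e_k+2e_j$, we have $p\to e_j$ and $\ln(1/p_k)=\mathcal O(t)$. For $i\notin\{j,k\}$, the ratio $p_i/(1-p_k)$ decays exponentially, so $\partial_i\vartheta_x\to0$.

**Step 4: Constant directions.** In the new coordinates, let $\mathcal U=\bigcap_{\tilde\ell}\mathfrak g(\tilde\ell)$. By Section 3.3, $\mathfrak g(\tilde\ell+tb)=\mathfrak g(\tilde\ell)$ for all $b\in\mathcal U$. Consequently, if $b\in\mathcal U$ and $F_A(\tilde\ell+tb)$ has a limit that does not depend on $\tilde\ell$, then that limit belongs to $\mathcal U$.

For $A=\mathbf 1e_k^T-e_k\mathbf 1^T$, Equation 12 shows that $F_A$ is the constant field $(1-\gamma)\mathbf 1e_k^T$. So $\mathbf 1e_k^T\in\mathcal U$. Taking limits in this direction and using (a) gives
$$(I-\gamma\mathbf 1e_k^T)A\in\mathcal U\quad\text{for every antisymmetric }A. \tag{13}$$
The choice $A=\mathbf 1w^T-w\mathbf 1^T$ shows that $\mathbf 1w^T\in\mathcal U$ for every $w$. Equation 13 then shows that $\mathcal U$ contains every antisymmetric matrix.

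**Step 5: Isolating one row.** Let $x,j\ne k$. Suppose that some $b\in\mathcal U$ has row $x$ equal to $e_k+2e_j$, and that all its other rows are as in (a). Take $i\notin\{j,k\}$ and $A=e_ke_i^T-e_ie_k^T$. By Equation 12, row $x$ of $F_A$ is
$$-\gamma P_{xk}\frac{\sigma_x}{s_x}\big(e_i+\partial_i\vartheta_x\,e_k\big)-\big(1[x=i]-\gamma P_{xi}\big)e_k.$$
Along $b$, this tends to $-1[x=i]\,e_k$ by (b). Along $\mathbf 1e_k^T$, it tends to $-\gamma e_i-1[x=i]\,e_k$ by (a). Every other row has the same limit in both directions. Subtracting the two limits gives $e_xe_i^T\in\mathcal U$.

Since $S\ge3$, we can choose $j\notin\{x,k\}$. By Step 4,
$$b=\mathbf 1e_k^T+2(e_xe_j^T-e_je_x^T)$$
belongs to $\mathcal U$, and it has the required form. Taking $i=x$ gives $e_xe_x^T\in\mathcal U$. We may therefore also use $b=\mathbf 1e_k^T+2e_xe_x^T$, for which $j=x$. This gives $e_xe_i^T\in\mathcal U$ for all $i\notin\{x,k\}$.

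The vectors $e_i$ with $i\ne k$ span $\mathcal E$, so $\mathcal U$ contains every matrix supported on row $x$. The change of coordinates acts row by row, so $\mathfrak g(\ell)$ contains these matrices in the original coordinates too. Since $k$ and $x\neq k$ were arbitrary, $\mathfrak g(\ell)=\mathcal E^S$. □

### A.3 PROOF OF LEMMA 6.1

Let $Z'=Z$ if there is no open trajectory, and let $Z'=Z+\gamma e_{x_*}e_{x_*}^T$ otherwise. This matrix has nonpositive off-diagonal entries and positive row sums. Hence, $B=(Z')^{-1}$ is nonnegative and has a positive diagonal.

The matrix $(\alpha_{xy})$ is symmetric. In the data, each state is entered at most as often as it is left, apart from one extra entry at $x_*$. Column $y$ of $Z'$ therefore sums to at least $(1-\gamma)a_y>0$. If row $x$ of $B$ attained its maximum at some $y\ne x$, then
$$0=\sum_zB_{xz}Z'_{zy}\ge B_{xy}\sum_zZ'_{zy}>0,$$
a contradiction. So $B_{xy}\le B_{xx}$, which settles the case without an open trajectory.

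Otherwise, the resolvent identity gives
$$(Z^{-1})_{xy}=B_{xy}+\gamma B_{xx_*}(Z^{-1})_{x_*y}.$$
Thus $Z^{-1}\ge B$ entrywise. Setting $x=x_*$ shows that row $x_*$ of $Z^{-1}$ is a positive multiple of row $x_*$ of $B$, so it is largest on the diagonal. It follows that
$$(Z^{-1})_{xy}\le B_{xx}\big(1+\gamma(Z^{-1})_{x_*x_*}\big)\le\kappa\,(Z^{-1})_{xx}.\qquad\square$$
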